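# A ONE-INEQUALITY PROOF OF CONVERGENCE FOR PENALIZED CONTROL COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the penalization of pointwise complementarity constraints on two $H^1$-controls on a bounded time interval, for a linear state equation and a coercive quadratic objective. Deng, Mehlitz and Prüfert proved for three penalty schemes that global minimizers of the penalized problems converge strongly, along a subsequence, to a global minimizer of the original problem. They also proved that strict local minimizers can be approximated. We derive both theorems, for all three schemes at once, from a single inequality which follows from expanding a square and applying Fatou's lemma. It yields feasibility, optimality, and strong convergence in one passage to the limit. Neither a compact embedding nor compactness of the control-to-observation operator is used.

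**Mathematics Subject Classification.** 49J45, 49M20, 90C33.

*Keywords and phrases:* Complementarity constraints, Fatou's lemma, optimal control, penalty method, strong convergence.

## 1. Introduction

Complementarity constraints require two non-negative quantities to have a vanishing product. The resulting feasible sets are nonconvex and violate the usual constraint qualifications, so such constraints are often moved into the objective by a penalty term, see [7, 11] for the finite-dimensional theory. For complementary controls in a Sobolev space, a penalty built on the Fischer–Burmeister function was analyzed in [3].

Here, we consider the parabolic control problem of Deng, Mehlitz and Prüfert [5], who treat a coupled, an $\ell_1$-, and a decoupled penalty. Their main result is the global convergence theorem [5, Thm. 4.3]. Its local companion is [5, Thm. 4.5]. We give a simpler proof of both under the original assumptions.

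The proof in [5], which extends the one in [3], has several stages. The penalty functionals are first shown to be weakly sequentially continuous by a compact embedding and dominated convergence. This gives feasibility of weak limits. Weak lower semicontinuity of the objective then gives optimality and convergence of the objective values. Finally, compactness of the control-to-observation operator, an auxiliary lemma from [3], and the Radon–Riesz property give strong convergence. The local theorem needs a further lemma, which repeats these stages on a sphere.

The closest abstract argument known to us is that of Kanzow, Steck and Wachsmuth [8, Thms. 4.2 and 4.3]. It assumes weak lower semicontinuity of the objective and of the constraint violation, and proves feasibility and optimality in turn. For convex constraints and a strongly convex objective, it then obtains strong convergence from a midpoint estimate.

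We replace these stages by one estimate. Let $J_k$ be the penalized objectives, and let $J_\infty$ be the original objective, set to $+\infty$ at infeasible points. There is $\kappa>0$ such that $x_k\rightharpoonup x$ implies

$$
J_\infty(x)+\kappa\limsup_{k\to\infty}\|x_k-x\|^2\le\limsup_{k\to\infty}J_k(x_k).
$$

For minimizers $x_k$ of $J_k$, the right-hand side is at most $\inf J_\infty$. Hence, $x$ is feasible, $x$ is optimal, and $x_k\to x$.

The ingredients are classical, and only their combination is our contribution. The estimate is a version, with remainder, of the lower bound used in $\Gamma$-convergence [4]. Keeping such a remainder is the idea of Brezis and Lieb [1]. Expanding the square is the textbook proof of the Radon–Riesz property in Hilbert spaces and is familiar from Tikhonov regularization [6]. Related estimates appear in [8, Thm. 5.3] and [13, Lem. 4.2], where a proximal term is added to the objective, whereas here the objective supplies the quadratic term itself. Restriction to a ball is the standard way to treat strict local minimizers, see [2, 5, 9].

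The note is organized as follows: Section 2 fixes the notation, and Section 3 states the control problem. In Section 4, we write the three penalties in a common form and prove the convergence theorems. Section 5 contains some concluding remarks.

## 2. Notation

Let $I:=(0,T)$ with $0<T<\infty$. We equip $X:=H^1(I)^2$ with the norm

$$
\|x\|:=\|u\|_{H^1(I)}+\|v\|_{H^1(I)},\qquad x=(u,v).
$$

The closed ball of radius $\varepsilon$ around $\bar x$ is denoted by $\mathbb B_\varepsilon(\bar x)$, and $H^1_+(I)$ is the cone of non-negative functions in $H^1(I)$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Since $X$ is a Hilbert space under an equivalent norm, bounded sequences have weakly convergent subsequences, and closed convex sets are weakly sequentially closed.

Each $w\in H^1(I)$ is identified with its absolutely continuous representative. Averaging $w(t)=w(\tau)+\int_\tau^t w'$ over $\tau\in I$ gives

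$$
|w(t)|\le T^{-1/2}\|w\|_{L^2(I)}+T^{1/2}\|w'\|_{L^2(I)}.
$$

Point evaluations are therefore bounded linear functionals, so that

$$
x_k\rightharpoonup x\ \text{ in }X\quad\Longrightarrow\quad x_k(t)\to x(t)\ \text{ for all }t\in I. \tag{2.1}
$$

## 3. Problem statement and preliminaries

Set $K:=\{(r,s)\in\mathbb R^2\mid r\ge0,\ s\ge0,\ rs=0\}$. We study

$$
\begin{aligned}
&\text{minimize}&& J(x):=\tfrac12\|Sx-y_d\|_{L^2(\Omega)}^2+\tfrac{\lambda_1}{2}\|u\|_{H^1(I)}^2+\tfrac{\lambda_2}{2}\|v\|_{H^1(I)}^2\\
&\text{subject to}&& x=(u,v)\in\mathbb C:=\{x\in X\mid x(t)\in K\text{ a.e. on }I\},
\end{aligned}\tag{OCP}
$$

where $\Omega\subset\mathbb R^d$ is a bounded domain with Lipschitz boundary $\Gamma$. The following assumption is in force throughout.

**Assumption 3.1.** We have $y_d\in L^2(\Omega)$ and $\lambda_1,\lambda_2>0$, and $S\colon X\to L^2(\Omega)$ is linear and continuous.

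### 3.1. The state equation

In [5], one has $Sx=y(\cdot,T)$, where $y$ is the weak solution of

$$
\partial_ty-\nabla\cdot(C\nabla y)+ay=0\ \text{ in }\Omega\times I,\qquad
\vec n\cdot(C\nabla y)+qy=bu+cv\ \text{ on }\Gamma\times I,\qquad y(\cdot,0)=0.
$$

All coefficients are measurable and essentially bounded, $C$ is symmetric and uniformly elliptic, and $q\ge0$.

This operator satisfies Assumption 3.1 by standard parabolic theory, see [10, Chap. III, Thms. 1.1 and 1.2] and [12, Sect. 3.4]. Namely, let $V:=H^1(\Omega)$, and let $\mathfrak a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $V$, measurable in $t$, which satisfy

$$
\mathfrak a(t;y,y)+\omega\|y\|_{L^2(\Omega)}^2\ge\gamma\|y\|_V^2
$$

for some $\gamma>0$ and $\omega\in\mathbb R$. Then, for each $\ell\in L^2(I;V^*)$, the problem $y'+\mathfrak a(t;y,\cdot)=\ell$, $y(0)=0$, has a unique solution in $L^2(I;V)\cap H^1(I;V^*)$. The map $\ell\mapsto y$ is linear and continuous into $C(\bar I;L^2(\Omega))$. By ellipticity and the trace theorem, this applies to

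$$
\mathfrak a(t;y,\xi)=\int_\Omega(C\nabla y\cdot\nabla\xi+ay\xi)+\int_\Gamma qy\xi,\qquad
\langle\ell(t),\xi\rangle=\int_\Gamma\bigl(bu(t)+cv(t)\bigr)\xi,
$$

and $\ell$ depends linearly and continuously on $(u,v)$. The state equation plays no further role.

### 3.2. The objective function

For $x=(u,v)$ and $h=(h_1,h_2)$ in $X$, expanding the squares gives

$$
J(x+h)=J(x)+J'(x)h+\tfrac12\|Sh\|_{L^2(\Omega)}^2+\tfrac{\lambda_1}2\|h_1\|_{H^1(I)}^2+\tfrac{\lambda_2}2\|h_2\|_{H^1(I)}^2,
$$

where

$$
J'(x)h:=\langle Sx-y_d,Sh\rangle_{L^2(\Omega)}+\lambda_1\langle u,h_1\rangle_{H^1(I)}+\lambda_2\langle v,h_2\rangle_{H^1(I)}
$$

is linear and continuous in $h$. With $\kappa:=\frac14\min(\lambda_1,\lambda_2)$, we thus have

$$
J(x)\ge\kappa\|x\|^2,\qquad J(x+h)\ge J(x)+J'(x)h+\kappa\|h\|^2. \tag{3.1}
$$

## 4. Why do the penalty methods converge?

### 4.1. A common form of the penalties

For a lower semicontinuous function $f\colon\mathbb R^2\to[0,\infty]$, we define

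$$
J_f(x):=J(x)+\int_I f(x(t))\,\mathrm dt\in[0,\infty].
$$

Let $\{\alpha_k\}$ and $\{\beta_k\}$ be non-negative sequences tending to $\infty$. Let $\varphi\colon\mathbb R^2\to\mathbb R$ be continuous with zero set $K$, that is, an NCP-function. Let $\psi\colon\mathbb R^2\to[0,\infty)$ be continuous with zero set $\{(r,s)\mid rs=0\}$. Each penalized problem of [5] has the form

$$
\text{minimize}\quad J_k(x):=J_{g_k}(x),\qquad x\in X, \tag{P$_k$}
$$

with one of the following integrands.

- The coupled problem $(\mathrm P_\varphi(\alpha_k))$ corresponds to $g_k:=\frac{\alpha_k}2\varphi^2$.
- The $\ell_1$-problem $(\mathrm P_{\ell_1}(\alpha_k))$ corresponds to $g_k(r,s):=\alpha_krs$ if $r,s\ge0$, and $g_k(r,s):=\infty$ otherwise.
- The decoupled problem $(\mathrm P_\psi(\alpha_k,\beta_k))$ corresponds to $g_k(r,s):=\frac{\alpha_k}2\bigl(\min(r,0)^2+\min(s,0)^2\bigr)+\beta_k\psi(r,s)$.

In the second case, $J_k$ is finite exactly on $H^1_+(I)^2$, which encodes the sign constraints of that problem. As usual, minimizers are required to have a finite objective value.

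We use only two properties of the functions $g_k\colon\mathbb R^2\to[0,\infty]$:

**(G1)** Each $g_k$ is lower semicontinuous and vanishes on $K$.

**(G2)** If $z_k\to z\notin K$, then $g_k(z_k)\to\infty$.

Property (G1) is clear in all three cases. To check (G2), fix $z\notin K$. In the first and third case, one of the continuous, non-negative factors of $\alpha_k$ or $\beta_k$ is positive at $z$. In the second case, either $z$ has a negative component and $g_k(z_k)=\infty$ eventually, or both components of $z$ are positive and so is the factor $rs$. Note that (G1) and (G2) pass to subsequences of $\{g_k\}$.

Finally, let $g_\infty$ equal $0$ on $K$ and $\infty$ elsewhere. Then $J_\infty:=J_{g_\infty}$ equals $J$ on $\mathbb C$ and $\infty$ elsewhere.

### 4.2. Abstract analysis of the penalty methods

From now on, $\{g_k\}$ is any sequence of functions $\mathbb R^2\to[0,\infty]$ satisfying (G1) and (G2). All results follow from the next lemma.

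**Lemma 4.1.** *Let $f,f_j\colon\mathbb R^2\to[0,\infty]$ be lower semicontinuous, and assume that $f(z)\le\liminf_j f_j(z_j)$ whenever $z_j\to z$. If $x_j\rightharpoonup x$ in $X$, then*

$$
J_f(x)+\kappa\limsup_{j\to\infty}\|x_j-x\|^2\le\limsup_{j\to\infty}J_{f_j}(x_j). \tag{4.1}
$$

*Proof.* By (3.1),

$$
J(x)+J'(x)(x_j-x)+\int_If_j(x_j(t))\,\mathrm dt+\kappa\|x_j-x\|^2\le J_{f_j}(x_j).
$$

The second term tends to $0$ by weak convergence. By (2.1) and Fatou's lemma, the lower limit of the third term is at least $\int_If(x(t))\,\mathrm dt$. Taking the upper limit gives (4.1). $\square$

To cover the global and the local setting together, we minimize over a closed convex set $B\subset X$ with $B\cap\mathbb C\ne\emptyset$. The choice $B=X$ is admissible because $0\in\mathbb C$.

**Proposition 4.2.** *For each $k\in\mathbb N$, the functional $J_k$ has a minimizer over $B$.*

*Proof.* The infimum is finite since $J_k=J$ on $B\cap\mathbb C$. By (3.1), a minimizing sequence is bounded, so a subsequence converges weakly to some $x\in B$. Lemma 4.1 with $f_j=f=g_k$ gives $J_k(x)\le\inf_BJ_k$. $\square$

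For $B=X$ and the integrands of Section 4.1, the next result is the main theorem [5, Thm. 4.3].

**Theorem 4.3.** *For each $k\in\mathbb N$, let $x_k$ minimize $J_k$ over $B$. Then $\{x_k\}$ has a strongly convergent subsequence. Moreover, every weakly convergent subsequence converges strongly, and its limit minimizes $J$ over $B\cap\mathbb C$. For $B=X$, this limit is a global minimizer of* (OCP).

*Proof.* Set $m:=\inf_BJ_\infty=\inf_{B\cap\mathbb C}J<\infty$. Since $J_k=J$ on $\mathbb C$, we have

$$
\kappa\|x_k\|^2\le J_k(x_k)\le m.
$$

Hence, $\{x_k\}$ has a weakly convergent subsequence. Consider any such subsequence, say $x_{k_j}\rightharpoonup x\in B$. By (G2) and $g_k\ge0$, Lemma 4.1 applies with $f_j=g_{k_j}$ and $f=g_\infty$. It yields

$$
m\le J_\infty(x)\le J_\infty(x)+\kappa\limsup_{j\to\infty}\|x_{k_j}-x\|^2\le m.
$$

Thus, $x\in\mathbb C$, $J(x)=m$, and $x_{k_j}\to x$. $\square$

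**Remark 4.4.** Solvability of (OCP) was not assumed. It follows from Proposition 4.2 and Theorem 4.3. Furthermore, the proof of the theorem needs only $x_k\in B$ and $\limsup_kJ_k(x_k)\le m$. It therefore remains valid if the penalized problems are solved up to errors in the objective value that tend to zero.

Taking a ball for $B$ gives the local theorem [5, Thm. 4.5], together with convergence of the approximating points.

**Theorem 4.5.** *Let $\bar x\in\mathbb C$ and $\varepsilon>0$ satisfy $J(x)>J(\bar x)$ for all $x\in\mathbb C\cap\mathbb B_\varepsilon(\bar x)$ with $x\neq\bar x$. Then there is $k_0\in\mathbb N$ such that $(\mathrm P_k)$ has a local minimizer $x_k\in\mathbb B_\varepsilon(\bar x)$ for each $k\ge k_0$. These points can be chosen so that $x_k\to\bar x$.*

*Proof.* Set $B:=\mathbb B_\varepsilon(\bar x)$, and let $x_k$ minimize $J_k$ over $B$, see Proposition 4.2. The only minimizer of $J$ over $B\cap\mathbb C$ is $\bar x$. By Theorem 4.3, each subsequence of $\{x_k\}$ has a further subsequence converging strongly to $\bar x$. Hence, $x_k\to\bar x$. For large $k$, the point $x_k$ is thus interior to $B$, which makes it a local minimizer of $(\mathrm P_k)$. $\square$

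## 5. Conclusions

For problem (OCP), existence of minimizers and the global and local convergence theorems of [5] all follow from inequality (4.1). The penalty schemes enter only through the pointwise properties (G1) and (G2), so coupled and decoupled penalties need no separate analysis. The argument also covers noncompact bounded operators $S$ and lower semicontinuous penalty integrands with these properties. It relies on the strong convexity estimate (3.1) and on the pointwise convergence (2.1). Like the two theorems it reproves, it concerns minimizers and makes no claim about points that are merely stationary.

## References

[1] H. Brezis and E. Lieb, A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.* **88** (1983) 486–490.

[2] E. Casas and F. Tröltzsch, Error estimates for the finite-element approximation of a semilinear elliptic control problem. *Control Cybernet.* **31** (2002) 695–712.

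[3] C. Clason, Y. Deng, P. Mehlitz and U. Prüfert, Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method. *Optim. Methods Softw.* **35** (2020) 142–170.

[4] G. Dal Maso, An Introduction to Γ-Convergence. Birkhäuser (1993).

[5] Y. Deng, P. Mehlitz and U. Prüfert, Coupled versus decoupled penalization of control complementarity constraints. *ESAIM: COCV* **27** (2021) 45.

[6] H.W. Engl, K. Kunisch and A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems* **5** (1989) 523–540.

[7] X.M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints. *J. Optim. Theory Appl.* **123** (2004) 365–390.

[8] C. Kanzow, D. Steck and D. Wachsmuth, An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.* **56** (2018) 272–291. Theorem numbers refer to arXiv:1807.04467.

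[9] R.V. Kohn and P. Sternberg, Local minimisers and singular perturbations. *Proc. Roy. Soc. Edinburgh Sect. A* **111** (1989) 69–84.

[10] J.-L. Lions, Optimal Control of Systems Governed by Partial Differential Equations. Springer (1971).

[11] Z.-Q. Luo, J.-S. Pang and D. Ralph, Mathematical Programs with Equilibrium Constraints. Cambridge University Press (1996).

[12] F. Tröltzsch, Optimal Control of Partial Differential Equations: Theory, Methods and Applications. American Mathematical Society (2010).

[13] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations. Preprint arXiv:2611.36641 (2026).
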